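# Smooth Convex Optimization using Lying Sub-Zeroth-Order Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a smooth, Lipschitz, convex function of $n$ variables to accuracy $2^{-\ell}$ using comparisons or signs of directional derivatives. An adversary may falsify a fraction $\alpha$ of the answers, where $\alpha$ is below an absolute constant. Let $\kappa=\log n/\log(1/\alpha)$. We give a randomized algorithm, which is not computationally efficient, that makes $(n\ell)^{O(1+\kappa)}$ queries. When $\kappa$ exceeds a constant and $\ell\ge n^{\kappa}$, we prove a matching lower bound of $\ell^{\Omega(\kappa)}$. It holds for randomized algorithms, even if the oracle reports values and gradients. Our bounds imply that the sample complexity is polynomial in $n$ and $\ell$ if and only if $\alpha\le n^{-\Omega(1)}$. A small constant fraction of lies can be tolerated with quasi-polynomially many queries, but not with polynomially many. Without smoothness, no number of queries reaches an accuracy below $1/n$ against a fraction $8/n$ of lies.

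## 1 Introduction

Optimization from preferences is useful when the objective is known only to a person who can rank alternatives. For this setting, Karabag, Neary, and Topcu (2021) showed that comparisons, or signs of directional derivatives, suffice to minimize a smooth convex function. Their sample complexity is polynomial in the dimension $n$ and in the number $\ell$ of bits of accuracy. It assumes that every answer is correct, and one false answer can cut the minimizer away for good. People do give false answers, and their errors need not be small, independent, or unbiased.

In one dimension this is the Rényi–Ulam game, where $k$ lies cost $O(k)$ additional queries. Bisection therefore keeps its linear rate against a small constant fraction of lies. We ask what happens in $n$ dimensions. The obvious defense repeats every query $2k+1$ times, so that each lie costs as much as an entire run of the algorithm.

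Our first result is a tradeoff (Theorem 1). For every integer $2\le K\le n+1$,
$$(n\ell)^{O(1+\log n/\log K)}+O(kK\log K)$$
queries to either oracle suffice against $k$ lies, with probability $0.9$. The choice $K=2$ gives a constant cost per lie after a quasi-polynomial overhead. The algorithm makes its cuts along flats instead of through points. Its geometric ingredient establishes the center-flat conjecture of Bukh, Matoušek, and Nivasch (2010) up to a logarithmic factor.

Our second result shows that a superpolynomial overhead is unavoidable (Theorem 2). Suppose that a fraction $\alpha$ of the answers, below an absolute constant, may be false. As $\ell\to\infty$, the exponent of $\ell$ in the optimal sample complexity is
$$(1+o(1))\frac{\log n}{\log(1/\alpha)}\pm2,$$
where $o(1)$ tends to zero with $\alpha$. Polynomial sample complexity survives $\alpha=n^{-0.01}$ in high dimension. It does not survive any $\alpha=n^{-o(1)}$, even when $\ell=n$ (Corollary 1).

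**Related work.** Zhang and Li (2024) reduced the $\tilde O(n^4)$ comparisons of Karabag, Neary, and Topcu to $\tilde O(n^2)$. Scheinberg and Xiong (2026) and Richtárik and Mahran (2026) give further algorithms for truthful comparisons. Jamieson, Nowak, and Recht (2012) and Chen, Scheinberg, and Xiong (2026) study comparisons with random noise. Singer and Vondrák (2015) and Kornilov et al. (2023) allow adversarial errors of bounded size in every value or gradient. In our model the number of errors is bounded, while their size and placement are arbitrary.

Rivest et al. (1980) treated one-dimensional search with lies, and Pelc (2002) surveys the area. Paes Leme, Podimata, and Schneider (2022) obtain an additive cost for corruptions in contextual search, where the unknown is a single vector. An unknown convex function has no such short description, and our lower bound exploits this.

Our algorithm penalizes hypotheses as in the weighted majority algorithm (Littlestone and Warmuth 1994). Basu and Oertel (2017) studied cuts through centerpoints. Cutting along a flat after minimizing over it appears in a planar method of Nesterov (see Lobanov, Gasnikov, and Krasnov 2024). Blanchard, Zhang, and Jaillet (2023) use recursive cutting planes to save memory.

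Bukh, Matoušek, and Nivasch conjectured that every measure on $\mathbb R^D$ has a $d$-flat of halfspace depth at least $(d+1)/(d+D+1)$; see also Magazinov and Pór (2018). Our bound combines radial isotropic position (Forster 2002) with a standard estimate for random sections. Klartag (2010) used a similar normalization to find nearly radial marginals.

All proofs are in the supplementary material.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, $\log$ has base 2, and $e_1,e_2,\dots$ are the coordinate vectors. A *flat* is an affine subspace. A *$\theta$-net* of a set is a subset that comes within distance $\theta$ of each of its points. For $\theta\le1$, a compact subset of the unit ball has a $\theta$-net of size at most $(3/\theta)^n$, and we always use such nets.

Let $n\ge2$, $0<\varepsilon\le1/2$, and $\ell=\log(1/\varepsilon)$. The function $f:\mathbb R^n\to\mathbb R$ is convex, and both $f$ and $\nabla f$ are 1-Lipschitz. The domain $C$ is a known, nonempty, compact, convex subset of the unit ball, and $f^*=\min_Cf$. For Lipschitz constant $L$, smoothness $\beta$, and radius $R_C$, replace $\varepsilon$ by $\varepsilon/\max(LR_C,\beta R_C^2)$.

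A point $x\in C$ is *good* if $f(x)\le f^*+\varepsilon/2$. If $x\in C$ is not good, convexity gives $\|\nabla f(x)\|>\varepsilon/4$, and we write $\hat g(x)=\nabla f(x)/\|\nabla f(x)\|$. For a flat $A$ and $x\in A\cap C$, define
$$\operatorname{gap}_A(x,g)=\max_{z\in A\cap C}\langle g,x-z\rangle .$$
This function is 2-Lipschitz in $g$.

## 3 Smooth convex optimization using lying oracles

### 3.1 Lying sub-zeroth-order oracles

The *directional-preference oracle* $\psi^{DP}(x,d)$ returns $-1$ if $\langle\nabla f(x),d\rangle<0$, and $1$ otherwise. The *comparator oracle* $\psi^{C}(x,y)$ returns $-1$ if $f(x)\ge f(y)$, and $1$ otherwise.

The function is fixed before the interaction. An adversary, who knows $f$ and sees each query, may replace at most $k$ answers by *lies*. The algorithm knows $k$, and it *succeeds* if it outputs $x\in C$ with $f(x)\le f^*+\varepsilon$. Queries are allowed anywhere in $\mathbb R^n$. Our algorithm stays in $C$ for $\psi^{DP}$, and in an arbitrarily small neighborhood of $C$ for $\psi^C$.

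### 3.2 Cutting along deep flats

Since any cut may be false, we halve the weights of the points that it excludes instead of discarding them. The resulting weights are not log-concave, so a cut through a point may penalize only a $1/(n+1)$ fraction of the weight. A cut that contains a well-chosen flat does much better.

**Lemma 1.** *There is an absolute constant $c\in(0,1]$ with the following property. Let $K\ge2$ be an integer and $\gamma=c/(K\log K)$. For every finitely supported probability measure on $\mathbb R^D$, $D\ge1$, there is a flat $A'$ of dimension $\lfloor D/K\rfloor$ such that every closed halfspace containing $A'$ has mass at least $\gamma$. Consequently, every convex set disjoint from $A'$ has mass at most $1-\gamma$.*

Minimizing $f$ over $A'\cap C$ produces such a cut. This is a problem of the same kind in a dimension $K$ times smaller, so the recursion has depth $J=\lfloor\log_Kn\rfloor+1$.

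#### Estimating the gradient direction

We need an estimator that fails only if a constant fraction of its answers are lies. It uses directions that split the current weights.

**Lemma 2.** *Let $0<r\le1$ and $\rho=r^2/(720n)$. Let $\pi$ be a finitely supported probability measure on the unit sphere. Suppose that every closed ball of radius $r$ centered at a support point has mass at most $1/2$. Then there is a unit vector $d$ such that $\{v:\langle d,v\rangle>\rho\}$ and $\{v:\langle d,v\rangle<-\rho\}$ both have mass at least $1/16$.*

Given $\theta\in(0,1)$, set $r=\theta/11$, take $\rho$ as above, and let $H$ be a $\rho/2$-net of the sphere. The *sign query* at $(x,d)$ is $\psi^{DP}(x,d)$ or $\psi^C(x,x+td)$, for any $0<t\le\varepsilon\rho/4$.

> **Function** Estimate$(x,M)$
> 1. Give weight 1 to every point of $H$. Repeat the following $96M$ times.
>    - If more than half of the weight lies within distance $r$ of some $v\in H$, *record* $v$ and halve the weights within distance $r$ of it.
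>    - Otherwise take $d$ from Lemma 2 and let $a$ be the answer to the sign query at $(x,d)$. Halve the weight of every $v$ with $a\langle d,v\rangle<-\rho$.
> 2. Among the points of $H$ with at least $M$ records within distance $r$, choose a maximal set of *candidates* whose pairwise distances exceed $2r$.
> 3. For each pair of candidates with $\|v-v'\|>8r$, make the sign query at $(x,(v-v')/\|v-v'\|)$ exactly $2M+1$ times. If the majority is $1$, then $v$ defeats $v'$. Otherwise $v'$ defeats $v$.
> 4. Return an undefeated candidate, or any unit vector if there is none.

**Lemma 3.** *For an integer $M\ge\ln|H|$, Estimate$(x,M)$ makes $O(M)$ queries. If $x\in C$ is not good and fewer than $M$ of the answers are lies, the output is within distance $\theta$ of $\hat g(x)$.*

We call $M$ the *confidence* of the call. A call is *sound* if $x$ is not good and the output is within $\theta$ of $\hat g(x)$. Otherwise it is *spoiled*.

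#### Optimization using the directional-preference and comparator oracles

A naive recursion would multiply the cost of a lie by $1/\gamma$ at every level. Smoothness lets us avoid this, because one gradient direction certifies approximate optimality over a whole flat. Before a level returns a point, it checks this certificate with doubling confidence, until the confidence matches the lie-free cost of the level. A failed check is paid for by a spoiled call of comparable confidence.

Fix $2\le K\le n+1$ and a sufficiently large absolute constant $c'$. Set
$$\delta_J=\varepsilon/4,\qquad \delta_{j-1}=2^{-13}(\varepsilon\delta_j)^2,\qquad \theta=2^{-c'n\ell}.$$
Let $q$ be the least integer with $2^q\ge2+4n\ln(3/\theta)/\gamma$, and let $M_j=2^{qj}\lceil\ln|H|\rceil$.

> **Function** Solve$(j,A)$, for a flat $A$ of dimension $\lfloor n/K^{J-j}\rfloor$ that meets $C$
> 1. If $j=0$, so that $A=\{x\}$, return $(x,\text{Estimate}(x,M_0))$.
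> 2. Give weight 1 to every point of a $\theta$-net $Z$ of $A\cap C$. Repeat the following *round*.
>    - Take $A'\subseteq A$ from Lemma 1 for the normalized weights. Set $(x,g_0)=\text{Solve}(j-1,A')$ and $i=0$.
>    - While $\operatorname{gap}_A(x,g_i)\le(1+i/q)\delta_j/2$: if $i=q$, return $(x,g_q)$; otherwise increase $i$ by one and set $g_i=\text{Estimate}(x,2^iM_{j-1})$.
>    - Halve the weight of every $z\in Z$ with $\langle g_0,x-z\rangle\le\delta_{j-1}$.

> **Algorithm 1** Optimize-With-Lies$(K,k,\varepsilon)$
> 1. Run Solve$(J,\mathbb R^n)$, restarting it whenever it returns. Stop once the completed calls to Estimate have total confidence at least $8M_J+56k/\gamma$.
> 2. Draw $m=\lceil168/\gamma\rceil$ of these calls independently, with probabilities proportional to their confidences. Keep their points.
> 3. Merge the points two at a time, and return the last one. With $\psi^C$, keep the majority winner of $2k+1$ comparisons. With $\psi^{DP}$, minimize over the connecting segment to accuracy $\varepsilon/(2m)$ by a binary search that tolerates $k$ lies.

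Step 3 is a lie-tolerant form of the final comparison step of Karabag, Neary, and Topcu (2021).

**Lemma 4.** *After any call to Estimate in Step 1, let $W$ be the total confidence of all calls so far, and $S$ that of the spoiled calls. Then $W\le4M_J+28S/\gamma$.*

Lies account for at most $k$ of the spoiled confidence. Hence, when Step 1 stops, an $\Omega(\gamma)$ fraction of the confidence has been spent at good points.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $2\le K\le n+1$ be an integer and $J=\lfloor\log_Kn\rfloor+1$. For $f$ and $C$ as in Section 2, and for either oracle with at most $k$ lies, Algorithm 1 succeeds with probability at least $0.9$. Its number of queries is at most*
$$(c_0n^2\ell K\log K)^{J+1}+c_0\,kK\log K .$$

## 4 A superpolynomial lower bound for lying oracles

Our lower bounds hold for the *first-order oracle*, which reports the values and gradients at two query points. A lie may falsify the whole report. This oracle simulates both oracles above. For nonsmooth functions, it reports a subgradient of the adversary's choice.

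**Proposition 1.** *Let $n\ge4$, $\varepsilon<1/n$, $k>0$, and let $C$ be the unit ball. Every randomized algorithm with at most $nk/8$ queries fails with probability at least $1/2$ on some 1-Lipschitz, convex, nonsmooth function, against some adversary with at most $k$ lies.*

The hard function is a maximum of $n$ pieces, one of which is secretly lowered. Each query point sees one piece, so the adversary rarely has to lie. Smoothing seems to defeat this idea, since a point where many pieces nearly tie then sees all of them.

We therefore make ties hard to find. Small random offsets prevent ties for one query. Suppose that ties among more than $K^{r-1}$ pieces can be prevented for $R^{r-1}$ queries. During that time, we can hide which of $m>K^r$ pieces was lowered by lying at rate $1/K$. Revealing the lowered piece then moves the $m$-fold tie to a new place, where a fresh copy of the construction is waiting. Repeating this $R$ times, for every set of more than $K^r$ pieces, prevents all such ties for $R^r$ queries.

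**Theorem 2.** *There is an absolute constant $c_1$ with the following property. Let $K\ge2$ and $r,R\ge1$ be integers such that*
$$n\ge K^{r+1}\qquad\text{and}\qquad \ell\ge c_1K^{4r^2}R\log(2R).$$
*Let $k>0$ and let $C$ be the unit ball. Every randomized algorithm with at most $\min\{R^r,Kk/32\}$ first-order queries fails with probability at least $1/2$ on some $f$ as in Section 2, against some adversary with at most $k$ lies.*

Fix $\psi^{DP}$ or $\psi^C$, and let $C$ be the unit ball. Let $Q=Q(n,\varepsilon,\alpha)$ be the least $T$ for which some algorithm with at most $T$ queries succeeds with probability at least $0.9$, for every $f$ and against $\alpha T$ lies.

**Corollary 1.** *There are absolute constants $\alpha_0,c_2>0$ such that the following hold for $0<\alpha\le\alpha_0$ and $\kappa=\log n/\log(1/\alpha)$.*

1. *With $r=\big\lfloor c_2\min\{\kappa,\sqrt{\log\ell/\log(1/\alpha)}\}\big\rfloor$, we have $\ell^{r/2}\le Q\le(n\ell)^{O(1+\kappa)}$. In particular, $Q=\ell^{\Theta(\kappa)}$ when $\kappa\ge1/c_2$ and $\ell\ge n^\kappa$.*
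2. *For fixed $n$ and $\alpha$, every limit point of $\log Q/\log\ell$ as $\varepsilon\to0$ lies between $\lfloor\log_{K^+}n\rfloor-1$ and $\lfloor\log_{K^-}n\rfloor+2$. Here $K^+=\lceil32/\alpha\rceil$ and $K^-=\Theta\big(1/(\alpha\log(1/\alpha))\big)$.*
3. *For a sequence $\alpha=\alpha(n)$, the quantity $Q$ is bounded by a polynomial in $n$ and $\ell$ if and only if $\alpha(n)\le n^{-\Omega(1)}$. The condition is necessary even for $\ell=n$.*

## 5 Discussion

With truthful comparisons, the sample complexity of Karabag, Neary, and Topcu does not depend on the smoothness constant. With lies, smoothness raises the fraction that polynomially many queries can tolerate from $O(1/n)$ to any inverse power of $n$. It cannot raise it further.

Our results concern sample complexity only, and Algorithm 1 stores nets of exponential size. We have not optimized $\alpha_0$ or the polynomial overhead, which exceeds the best lie-free bounds. The exponent is also not determined at moderate accuracy. For constant $\alpha$ and $\ell=n$, Corollary 1 places $Q$ between $\exp(\Omega(\log^{3/2}n))$ and $\exp(O(\log^2n))$.

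## Ethics Statement

This work is theoretical. It concerns how much manipulation preference feedback can withstand. Our query counts are far too large for use with human respondents.

---

# Supplementary Material: Proofs for the technical results

We use four published results.

- **Centerpoint theorem** (Rado 1946). Every probability measure on $\mathbb R^D$ has a point such that each closed halfspace containing it has mass at least $1/(D+1)$.
- **Radial isotropy** (Forster 2002). Let $v$ be uniform on a finite set of at least $m$ vectors in $\mathbb R^m$, any $m$ of which are linearly independent. For some invertible $B$, the vector $u=\sqrt m\,Bv/\|Bv\|$ satisfies $\mathbb E\,uu^\top=I$.
- **The $M^*$ bound** (Vershynin 2018, Section 9.4). Let $S\subset\mathbb R^m$ be bounded, $E$ a uniformly random subspace of codimension $d$, and $G$ a standard Gaussian vector. Then $\mathbb E\operatorname{diam}(S\cap E)=O(d^{-1/2}\,\mathbb E\sup_{w\in S}\langle G,w\rangle)$.
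- **Search with lies** (Rivest et al. 1980). An element of $\{1,\dots,N\}$ can be identified with $O(\log N+k)$ threshold questions if at most $k$ answers are false.

## A Proof of Theorem 1

**Proof of Lemma 1.** Let $d=\lfloor D/K\rfloor$ and $m=D+1$. If $d=0$, a centerpoint has depth at least $1/K\ge\gamma$. Assume $d\ge1$, so that $m/d\le2K$.

First let the measure be uniform on at least $m$ points in general position. Let $x$ have this law, and apply radial isotropy to $v=(x,1)$ to obtain $u$. For $\eta\in(0,1)$, define
$$S=\{w:\|w\|\le1,\ \mathbb E|\langle w,u\rangle|\le\eta\}.$$
For $w\in S$ and $t\ge0$, isotropy and the Cauchy–Schwarz inequality give
$$\langle G,w\rangle=\mathbb E_u\langle G,u\rangle\langle w,u\rangle\le t\sqrt m\,\eta+\Big(\mathbb E_u\big(|\langle G,u\rangle|-t\sqrt m\big)_+^2\Big)^{1/2}.$$
For fixed $u$, the variable $\xi=\langle G,u\rangle/\sqrt m$ is standard normal, and $\mathbb E(|\xi|-t)_+^2\le e^{-t^2/2}$. Taking $t=2\sqrt{\ln(1/\eta)}$ yields
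$$\mathbb E\sup_{w\in S}\langle G,w\rangle\le\sqrt m\,\eta\big(1+2\sqrt{\ln(1/\eta)}\big).$$
Set $\eta=2\sqrt\gamma$. If $c$ is small enough, the $M^*$ bound gives a subspace $E$ of codimension $d$ with $\operatorname{diam}(S\cap E)<1$. Since $0\in S$, every unit vector $w\in E$ has $\mathbb E|\langle w,u\rangle|>\eta$.

Choose a subspace $V\subseteq E$ of dimension $m-d-1=D-d$ that is orthogonal to $\mathbb Eu$. For a unit vector $w\in V$, we have $\mathbb E\langle w,u\rangle_+>\eta/2$ and $\mathbb E\langle w,u\rangle^2=1$. Hence $\Pr(\langle w,u\rangle>0)\ge\eta^2/4=\gamma$.

The affine function $a_w(x)=\langle w,B(x,1)\rangle$ has the sign of $\langle w,u\rangle$. For nonzero $w\in V$ it takes both signs, so it is not constant. The common zero set $A'$ of these functions is therefore a flat of dimension $d$. Every affine function vanishing on $A'$ equals $a_w$ for some $w\in V$. A closed halfspace containing $A'$ thus contains some $\{a_w\ge0\}$ with $w\neq0$, and has mass at least $\gamma$.

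A general finitely supported measure is a weak limit of such uniform measures, supported in a fixed ball. Their flats $A_i'$ meet that ball, so a subsequence converges to a $d$-flat $A'$. A closed halfspace $\mathcal H$ whose boundary contains $A'$ is a limit of halfspaces $\mathcal H_i$ whose boundaries contain $A_i'$. Each atom outside $\mathcal H$ has a neighborhood that eventually misses $\mathcal H_i$. So $\mathcal H$ has mass at least $\gamma$, as does any larger halfspace.

Finally, if a convex set misses $A'$, the convex hull of its atoms can be strictly separated from $A'$. This gives the last claim. ∎

**Proof of Lemma 2.** Suppose that no such $d$ exists. The set $\mathcal D$ of unit vectors $d$ with $\pi(\langle d,v\rangle<-\rho)<1/16$ is closed, and $\mathcal D\cup-\mathcal D$ is the whole sphere. Fix a two-dimensional subspace, with orthogonal projection $\Pi$. Its unit circle is connected, so it contains some $d\in\mathcal D\cap-\mathcal D$. It also contains some $d'\in\mathcal D$ orthogonal to $d$.

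With probability at least $13/16$, a sample $v$ from $\pi$ satisfies $|\langle d,v\rangle|\le\rho$ and $\langle d',v\rangle\ge-\rho$. Then $\Pi v$ is within $2\rho$ of the ray through $d'$. So for independent samples $v,v'$, the event
$$\mathcal E=\{\|\Pi y\|\le2\rho\text{ for some }y\text{ on the segment }[v,-v']\}$$
has probability at least $(13/16)^2>0.6$.

Now choose the subspace uniformly at random. If $\|v-v'\|>r$, every point $y$ of the segment has norm greater than $r/2$. Also $\Pr(\|\Pi y\|^2\le t\|y\|^2)\le nt$. Indeed, the ratio $\|\Pi y\|^2/\|y\|^2$ equals 1 for $n=2$ and has law $\mathrm{Beta}(1,(n-2)/2)$ for $n\ge3$.

The segment has a $\rho$-net of size at most $2/\rho$. Hence, for such $v,v'$,
$$\Pr(\mathcal E\mid v,v')\le\frac2\rho\cdot n\cdot\frac{(3\rho)^2}{(r/2)^2}=0.1 .$$
Since $\Pr(\|v-v'\|\le r)\le1/2$, we get $\Pr(\mathcal E)\le0.6$, a contradiction. ∎

**Proof of Lemma 3.** Distinct candidates use disjoint sets of records, so there are at most 96 of them. This gives the query bound.

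Write $\hat g=\hat g(x)$. A truthful sign query returns the sign of $\langle d,\hat g\rangle$ whenever $|\langle d,\hat g\rangle|>\rho/2$. For the comparator, this holds because $|\langle\nabla f(x),d\rangle|>\varepsilon\rho/8$ and
$$0\le f(x+td)-f(x)-t\langle\nabla f(x),d\rangle\le t^2/2.$$

Let $v^*\in H$ be within $\rho/2$ of $\hat g$. Its weight is halved only by a lie or by a record within distance $r$. Each iteration multiplies the total weight by at most $31/32$. If $v^*$ is halved $b$ times, then $2^{-b}\le|H|e^{-3M}$, so $b\ge2M$. Thus at least $M$ records lie within $r$ of $v^*$. By maximality, some candidate $v$ is within $2r$ of $v^*$, and so within $3r$ of $\hat g$.

If $\|v-v'\|>8r$ and $d=(v-v')/\|v-v'\|$, then $\langle d,\hat g\rangle\ge\|v-v'\|/2-3r>r$. So $v$ defeats $v'$. Therefore $v$ is undefeated, and every undefeated candidate is within $11r=\theta$ of $\hat g$. ∎

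**Proof of Lemma 4.** The quantity $\log(1/\delta_j)+2\ell+13$ doubles when $j$ decreases by one. Since $2^J\le2n$, we have $\log(1/\delta_0)\le36n\ell$. Also $q=O(\log(c'n\ell))$. For large $c'$, it follows that
$$\theta\le\delta_0/(8q).\tag{1}$$

Consider an invocation of Solve$(j,A)$ with $j\ge1$. Each flat $A'$ meets $C$, because the convex set $A\cap C$ carries all the weight. Whatever the answers are, the recursive call returns a pair with $\operatorname{gap}_{A'}(x,g_0)\le\delta_{j-1}$. So the convex set $\{z\in A\cap C:\langle g_0,x-z\rangle>\delta_{j-1}\}$ misses $A'$. By Lemma 1, every update multiplies the total weight by at most $1-\gamma/2$.

*One net point survives.* Call a round *clean* if the call that produced $g_0$ is sound and $\operatorname{gap}_A(x,g_0)>\delta_j/2$. Let $z^*$ minimize $f$ on $A\cap C$, and let $z\in Z$ be within $\theta$ of $z^*$.

In a clean round, $\operatorname{gap}_A(x,\hat g(x))>\delta_j/4$ by (1). Hence some $y\in A\cap C$ has $\langle\nabla f(x),x-y\rangle\ge a:=\varepsilon\delta_j/16$. Smoothness at the point $x+(a/4)(y-x)$ gives
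$$f(x)-f(z^*)\ge a^2/8=4\delta_{j-1}.$$
By convexity and $\|\nabla f\|\le1$, we obtain $\langle\hat g(x),x-z^*\rangle\ge4\delta_{j-1}$. So $\langle g_0,x-z\rangle\ge4\delta_{j-1}-3\theta>\delta_{j-1}$, and $z$ keeps its weight.

Suppose that the invocation has started $p$ rounds, and that $b$ of the first $p-1$ are not clean. Then $2^{-b}\le|Z|(1-\gamma/2)^{p-1}$, so
$$p\le1+\frac2\gamma(\ln|Z|+b)\le2^{q-1}+\frac{2b}\gamma.\tag{2}$$

*The cost of one invocation.* The invocation *sees* the calls to Estimate that produce its vectors $g_0,g_1,\dots$. Let $S'$ be the total confidence of the spoiled calls that it sees. Let $V$ be the total confidence of the calls that it makes directly.

Consider one of the $b$ rounds above. If it makes no direct call, then $g_0$ is spoiled. Otherwise its while loop ends at some $i\ge1$, with
$$\operatorname{gap}_A(x,g_i)-\operatorname{gap}_A(x,g_{i-1})>\delta_j/(2q)\ge4\theta .$$
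Then $g_{i-1}$ or $g_i$ is spoiled. In either case, the round sees a spoiled call whose confidence is at least $M_{j-1}$ and at least a quarter of the round's contribution to $V$.

Clean rounds contribute nothing to $V$, and the last round contributes at most $2M_j$. Together with (2), this gives
$$V+4M_{j-1}p\le4M_j+(4+8/\gamma)S'.\tag{3}$$
An invocation at level 0 satisfies $V=M_0\le4M_0$.

*Summation.* Add these inequalities over all invocations. The term $4M_{j-1}p$ cancels the leading terms of the $p$ children. Every call to Estimate is seen by at most two invocations. If there have been $p_0$ top-level invocations, we get $W\le4M_Jp_0+24S/\gamma$.

A sound call with output $g$ has $\operatorname{gap}_{\mathbb R^n}(x,g)>\varepsilon/2-2\theta>\delta_J$. So a top-level invocation can return only through a spoiled call of confidence $M_J$. Hence $p_0\le1+S/M_J$, and the lemma follows. ∎

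**Proof of Theorem 1.** Let $W_g$ be the total confidence spent at good points. Lemma 3 gives $S\le k+W_g$. By Lemma 4 and the stopping rule,
$$28W_g/\gamma\ge W-4M_J-28k/\gamma\ge W/2 .$$
So Step 2 draws a good point with probability at least $1-e^{-3}>0.9$.

With the comparator, every majority in Step 3 is correct. With the directional-preference oracle, divide the segment into $\lceil4m/\varepsilon\rceil$ equal parts. The derivative along the segment is monotone. Search with lies finds the first grid point where it is nonnegative, or the last grid point if there is none. This takes $O(\log(m/\varepsilon)+k)$ queries, and the point found is within $\varepsilon/(2m)$ of a minimizer on the segment. The $m-1$ merges thus lose at most $\varepsilon/2$.

Step 1 makes $O(M_J+k/\gamma)$ queries, and Step 3 makes $O(m\log(m/\varepsilon)+mk)$. Finally, $M_0=O(n^2\ell)$ and $2^q=O(n^2\ell K\log K)$, which gives the stated bound. ∎

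## B Proofs of Proposition 1 and Theorem 2

For a vector $u$, let $\bar u$ be the mean of its coordinates and $\Delta(u)=\max u-\bar u$.

**Proof of Proposition 1.** Let $f(x)=\max(x-e_j)-\bar x$, where $j$ is uniform. Let $i(x)$ be the first largest coordinate of $x$. At each query point, report the value $\Delta(x)$ and the subgradient $e_{i(x)}-\mathbf 1/n$. This report is true unless $i(x)=j$, and the transcript is independent of $j$. The expected number of lies in $T$ queries is at most $2T/n\le k/4$. So an adversary that stops lying when its budget runs out deviates from these reports with probability at most $1/4$.

We have $f(e_j)=-1/n$, while $f(x)\ge0$ unless $i(x)=j$. The success probability is therefore at most $1/4+1/n\le1/2$. ∎

### B.1 Tie-breakers

Fix integers $K\ge2$, $R\ge1$, and $N\ge2$. All index sets below are nonempty and have at most $N$ elements. Scalars are identified with constant vectors, $\vee$ is the coordinatewise maximum, and diameters are in the maximum norm.

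The *deficit* of coordinate $i$ in $u$ is $\max u-u_i$. Write $u\sim_\mu v$ if $\max u=\max v$ and each coordinate either is equal in $u$ and $v$ or has deficit at least $\mu$ in both. This is an equivalence relation, and
$$u\le v\le u\vee(\max u-\mu)\quad\Longrightarrow\quad u\sim_\mu v.\tag{4}$$
For a vector-valued function $y$ on a set $X$, let $\operatorname{Top}_\mu(y)$ be the set of coordinates whose deficit is less than $\mu$ somewhere on $X$.

A map is *admissible* if its coordinates are convex and nondecreasing, and adding a constant to all inputs adds that constant to all outputs. Admissible maps are 1-Lipschitz in the maximum norm. They are closed under composition, maxima, convex combinations, addition of constants, and the rescaling $\Psi\mapsto s\Psi(\cdot/s)$. Our basic example is the *pull*
$$P_\zeta(u,c)=u\vee\big((1-\zeta)u+\zeta c\big).$$
It satisfies $P_\zeta(P_{\zeta'}(u,c),c)\le P_{\zeta+\zeta'}(u,c)$ when $\zeta+\zeta'\le1$. For a scalar $c$ and $\zeta\le1/2$, it applies the same increasing function, of slope at least $1/2$, to every coordinate.

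A *gadget of level $r$* on an index set $I$ has two parts.

- There are finitely many independent random variables, called *secrets*. Each has a label in $\{1,\dots,R^r,\infty\}$.
- There are admissible maps $\Phi,\Phi_1,\dots,\Phi_{R^r}:\mathbb R^I\times\mathbb R\to\mathbb R^I$ determined by the secrets. The map $\Phi_\tau$ depends only on the secrets with labels at most $\tau$.

The map $\Phi$ is the truth, and $\Phi_\tau$ is what the adversary shows at time $\tau$. The *excess* of an input $(u,p)$ is $p-\max u$. Let $\chi_i=K^{-1}+\dots+K^{-i}$, with $\chi_0=0$.

**Definition.** A gadget of level $r$ is a *tie-breaker with tolerance $\eta$ and margin $\mu$*, where $0<\mu\le\eta\le1/2$, if it has the following properties.

**(T1)** Each of its maps $\Psi$ satisfies $u\le\Psi(u,p)\le P_\eta\big(u,(p\vee\max u)-\mu\big)$.

**(T2)** Fix $\tau$ and the secrets with labels below $\tau$. Fix a nonempty compact set $X$ of inputs, with diameter at most $\mu$ and excess at most 1. With probability at least $1-\eta$ over the secrets with label $\tau$, there is a *type* $a\in\{0,\dots,r\}$ such that:

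- (a) $|\operatorname{Top}_\mu(\Phi_\tau)|\le K^a$, unless $a=r$ and the excess is below $\eta$ throughout $X$;
- (b) with probability at least $1-\chi_{r-a}$ over the remaining secrets, $\Phi\sim_\mu\Phi_\tau$ throughout $X$.

A tie-breaker remains one when its margin is decreased.

**Lemma 5.** *For $r\ge0$ and $0<\eta\le1/2$, every index set has a tie-breaker of level $r$ with tolerance $\eta$ and margin $\mu$, where*
$$\log(1/\mu)=(2N)^rRb,\qquad b=\log(12N^2)+3\log(1/\eta)+3r\log(400NR).$$

We argue by induction on $r$. For $r=0$, take independent secrets $\omega_i$, uniform on $[\eta/4,\eta/2]$ and with label 1. Set $\Phi=\Phi_1=P_\eta(u,p-\omega)$. Properties (T1) and (b) are immediate.

For (a), suppose that some point of $X$ has excess at least $\eta$. At that point, the output coordinates are independent and uniform on intervals of length $\eta^2/4$. Some two of them lie within $3\mu$ with probability at most $12N^2\mu/\eta^2\le\eta$. Otherwise $\operatorname{Top}_\mu(\Phi_1)$ is a singleton, because deficits vary by at most $2\mu$ on $X$.

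For the rest of the induction, let $r\ge1$ and set
$$\zeta=\frac{\eta}{400NR},\qquad h=8\zeta,\qquad\lambda=\frac{\zeta^2}N .$$
Let $\nu$ be the margin that Lemma 5 gives for level $r-1$ and tolerance $\zeta$. The value of $b$ is the same for these parameters.

### B.2 Preventing one tie

Let $\sigma$ be an index set with $|\sigma|>K^r$. Given a scale $s_0\in(0,1]$, put $s_t=s_0\lambda^t$ and $\mu'=s_R\nu/2$. We define a gadget of level $r$ on $\sigma$, called a *ladder*.

Take independent tie-breakers $\Psi^1,\dots,\Psi^R$ on $\sigma$, of level $r-1$, tolerance $\zeta$, and margin $\nu$. Take independent uniform indices $j_1,\dots,j_R\in\sigma$. Starting from $u^0=u$, *stage* $t$ computes
$$\begin{aligned}
q_t&=(1-s_t)\bar u^{t-1}+s_t(p-10th),\\
w^t&=s_t\Psi^t(u^{t-1}/s_t,\ q_t/s_t),\\
u^t&=P_\zeta\big(w^t,\ q_t-3hs_t-hs_te_{j_t}\big).
\end{aligned}$$
The true map is $\Gamma(u,p)=u^R$. At time $\tau=(t-1)R^{r-1}+\tau'$, with $1\le\tau'\le R^{r-1}$, the shown map is
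$$\Gamma_\tau(u,p)=P_\zeta(\tilde w,\ q_t-3hs_t),\qquad\tilde w=s_t\Psi^t_{\tau'}(u^{t-1}/s_t,\ q_t/s_t).$$
The finite labels of $\Psi^t$ are increased by $(t-1)R^{r-1}$. Its other secrets and $j_t$ get the label $tR^{r-1}+1$, or $\infty$ if $t=R$.

**Lemma 6.** *The ladder has the following properties.*

1. *If $c\ge q_t\vee\max u^{t-1}$, then every true or shown output $y$ of stage $t$ or a later stage satisfies $u^{t-1}\le y\le P_{2R\zeta}(u^{t-1},c-\mu')$.*
2. *Fix $\tau$, the earlier secrets, and $X$ as in (T2), with diameter at most $\mu'$. With probability at least $1-\zeta$ over the secrets with label $\tau$, there is a type $a\in\{0,\dots,r\}$ such that:*
   - *(i) if $a<r$, then $|\operatorname{Top}_{\mu'}(\Gamma_\tau)|\le K^a$;*
   - *(ii) if the excess is at least $20Rh$ somewhere on $X$, then $\operatorname{Top}_{\mu'}(\Gamma_\tau)\ne\sigma$;*
   - *(iii) with probability at least $1-\chi_{r-a}$ over the remaining secrets, $\Gamma\sim_{\mu'}\Gamma_\tau$ throughout $X$.*

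**Proof.** *Part 1.* By (T1), a true or shown output $y$ of stage $t$ satisfies
$$u^{t-1}\le y\le P_{2\zeta}(u^{t-1},c-\mu').\tag{5}$$
So $\max u^t\le c$ and $c-\bar u^t\ge(c-\bar u^{t-1})/2\ge0$. The condition $q_t\le c$ is equivalent to
$$p-10th-c\le(1/s_t-1)(c-\bar u^{t-1}).$$
Since $1/s_{t+1}-1\ge2(1/s_t-1)$, it implies $q_{t+1}\le c$. Iterating (5) proves Part 1.

*Part 2.* Let $\tau$ belong to stage $t$, and condition on the secrets of the earlier stages. The input of $\Psi^t$ has excess
$$E_t=\frac{q_t-\max u^{t-1}}{s_t}=p-10th-\max u^{t-1}-(1/s_t-1)\Delta(u^{t-1})\le1.\tag{6}$$
Applying (5) with $c=\max u^{t-1}+s_t$ gives
$$\Delta(y)\ge\Delta(u^{t-1})/2-2\zeta s_t\qquad\text{for }y\in\{u^t,\Gamma_\tau\}.\tag{7}$$

The inputs of $\Psi^t$ form a set of diameter at most $\mu'/s_t\le\nu$. So, with probability at least $1-\zeta$, (T2) assigns them a type $a'$. We distinguish two cases.

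- **Case 1:** $a'=r-1$ and $E_t<\zeta$ throughout $X$. Set $a=r$.
- **Case 2:** otherwise. Set $a=a'$. The set $U=\operatorname{Top}_{s_t\nu}(\tilde w)$ then has at most $K^a$ elements.

In Case 2, $\operatorname{Top}_{\mu'}(\Gamma_\tau)\subseteq U$, because the last pull has slope at least $1/2$. This proves (i), and also (ii) in that case.

For (ii) in Case 1, take a point of excess at least $20Rh$. Part 1, applied at stage 1 with $c=p$, gives $p-\max u^{t-1}\ge15Rh$. Since $E_t<h$, equation (6) gives $\Delta(u^{t-1})\ge4hs_t$. By (7), $\Delta(\Gamma_\tau)\ge hs_t\ge3\mu'$. Hence some coordinate of $\Gamma_\tau$ has deficit at least $\mu'$ throughout $X$.

For (iii), let $\mathcal E$ be the event that $w^t\sim_{s_t\nu}\tilde w$ throughout $X$ and, in Case 2, that $j_t\notin U$. In Case 1 it fails with probability $\chi_0=0$. In Case 2 it fails with probability at most
$$\chi_{r-1-a}+K^a/|\sigma|\le\chi_{r-a}.$$
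Assume $\mathcal E$, and fix a point of $X$.

We first show that $u^t\sim_{\mu'}\Gamma_\tau$. The vector $z=P_\zeta(w^t,q_t-3hs_t)$ satisfies $z\sim_{\mu'}\Gamma_\tau$. In Case 1, $q_t-3hs_t\le\max w^t-2hs_t$, so (4) gives $u^t\sim_{\mu'}w^t\sim_{\mu'}z$. In Case 2, $u^t$ differs from $z$ at most by lowering coordinate $j_t$, whose deficit in $z$ is at least $\mu'$. Again $u^t\sim_{\mu'}z$.

If $t=R$, we are done. Otherwise it suffices to show that $E_{t+1}\le0$. Part 1 with $c=\max u^t$ and (4) then give $\Gamma\sim_{\mu'}u^t$.

Suppose that $E_{t+1}>0$. By (6) for stage $t+1$,
$$p-10(t+1)h-\max u^t>0\qquad\text{and}\qquad\Delta(u^t)\le2s_{t+1}.$$
So all deficits of $u^t$ are at most $2Ns_{t+1}<\zeta hs_t$. By (7), $\Delta(u^{t-1})\le8\zeta s_t=hs_t$. Equation (6) now gives $E_t\ge9h$, so we are in Case 2. Moreover,
$$\max w^t\le\max u^{t-1}+\zeta s_t\le q_t-8hs_t .$$
The pull that defines $u^t$ therefore acts on every coordinate, and
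$$u^t=(1-\zeta)w^t-\zeta hs_te_{j_t}+\text{a constant}.$$
Since the deficits of $u^t$ are below $\zeta hs_t$, coordinate $j_t$ is the largest in $w^t$. It is then the largest in $\tilde w$, so $j_t\in U$. This contradicts $\mathcal E$. ∎

### B.3 Preventing all large ties

We now complete the proof of Lemma 5. If $|I|\le K^r$, the map $(u,p)\mapsto u$ is a tie-breaker, with type $r$. Otherwise we compose $D=|I|-K^r$ *layers*.

For $d=1,\dots,D$, layer $d$ has an independent ladder on every subset $\sigma\subseteq I$ of size $m_d=|I|-d+1$. These ladders use the scale $s_0=\mu_{d-1}$ and the second argument $p_d$, where
$$\mu_d=(\lambda^R\nu/2)^d,\qquad p_d=p-20Rh(d-1).$$
Their parameter $\mu'$ is thus $\mu_d$. On input $v$, coordinate $i$ of the layer's output is $\max_{\sigma\ni i}\Gamma^\sigma(v_\sigma,p_d)_i$.

Start from $u$. Let $y^d$ be the output of the first $d$ layers with the true ladders, and $v^d$ the output with the ladders shown at time $\tau$. Set $\Phi=y^D$ and $\Phi_\tau=v^D$. Since $\log(1/\lambda)+1\le b$,
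$$\log(1/\mu_D)\le N\big(Rb+(2N)^{r-1}Rb\big)\le(2N)^rRb.$$
So it suffices to verify the definition with margin $\mu_D$. Property (T1) follows from Lemma 6(1) with $c=p\vee\max u$, because $2DR\zeta\le\eta$.

*Idle ladders.* Consider an input $v$ of layer $d$ with $p-\max v\le1$. Call $\sigma$ *idle at $v$* if $p_d\le\max v$, or if some coordinate in $\sigma$ has deficit at least $\mu_{d-1}$ in $v$. This property is invariant under $\sim_{\mu_{d-1}}$.

An idle ladder has $q_1\le\max v$. This is clear under the first condition. Under the second,
$$q_1-\max v\le s_1-(1-s_1)\mu_{d-1}/N\le0.$$
By Lemma 6(1), its true and shown outputs are at most $v_\sigma\vee(\max v-\mu_d)$. By (4), replacing the idle ladders with the identity does not change the layer's output up to $\sim_{\mu_d}$.

*Verification of (T2).* We expose the secrets with label $\tau$ one layer at a time. Before layer $d$ is exposed, the function $v^{d-1}$ on $X$ is determined, and it does not depend on the secrets of layer $d$. We maintain the following invariant, which is trivial for $d=0$:
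$$|\operatorname{Top}_{\mu_d}(v^d)|\le|I|-d,\qquad\text{or}\qquad p_{d+1}\le\max v^d\ \text{ throughout }X.\tag{8}$$
Let $\sigma^*=\operatorname{Top}_{\mu_{d-1}}(v^{d-1})$. By (8) for $d-1$, there are two cases.

**Case A:** $|\sigma^*|<m_d$, or $p_d\le\max v^{d-1}$ throughout $X$. All ladders are idle, so $v^d\sim_{\mu_d}v^{d-1}$, and (8) holds for $d$. Moreover, $y^{d-1}\sim_{\mu_{d-1}}v^{d-1}$ implies $y^d\sim_{\mu_d}v^d$.

**Case B:** otherwise, so that $|\sigma^*|=m_d$. Every ladder other than the one on $\sigma^*$ is idle throughout $X$. The inputs $(v^{d-1}_{\sigma^*},p_d)$ have diameter at most $\mu_d$. They have excess at most 1, because $\sigma^*$ always contains a largest coordinate. With probability at least $1-\zeta$, Lemma 6(2) applies and gives a type $a_d$. Also
$$\operatorname{Top}_{\mu_d}(v^d)=\operatorname{Top}_{\mu_d}(\Gamma^{\sigma^*}_\tau).$$
If the ladder's excess reaches $20Rh$, then (ii) gives the first alternative of (8). Otherwise the second alternative holds.

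Still in Case B, suppose that $y^{d-1}\sim_{\mu_{d-1}}v^{d-1}$ on $X$ and that the event in (iii) occurs. At a point where $\sigma^*$ is idle, $y^d\sim_{\mu_d}v^d$ as in Case A. At any other point, $y^{d-1}$ and $v^{d-1}$ coincide on $\sigma^*$, and (iii) gives the same conclusion.

All applications of Lemma 6 succeed with probability at least $1-N\zeta\ge1-\eta$. Assume that they do.

Suppose that some layer has a type $a_d<r$, and take the first one. By (i), $|\operatorname{Top}_{\mu_d}(v^d)|\le K^{a_d}$, so all later layers are in Case A. The earlier layers preserve agreement with probability 1, since $\chi_0=0$. Thus (a) and (b) hold with $a=a_d$.

If there is no such layer, set $a=r$. Then (b) holds with probability 1. If some point of $X$ has excess at least $\eta$, then (T1) gives
$$p-\max v^D\ge\eta/2>20RhD$$
at that point. So (8) gives $|\operatorname{Top}_{\mu_D}(v^D)|\le K^r$, which is (a). This proves Lemma 5. ∎

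### B.4 The hard function

**Proof of Theorem 2.** Let $N=K^{r+1}$ and $\eta=1/(64N)$. We work in $\mathbb R^N$ and ignore any further coordinates. Take the tie-breaker of Lemma 5 on $\{1,\dots,N\}$, with margin $\mu$, and an independent uniform index $j$. With $p(x)=\bar x+1$, define
$$\begin{aligned}
F(x)&=\max P_{1/2}\big(\Phi(x,p(x)),\ p(x)-\tfrac12-\tfrac14e_j\big)-\bar x,\\
F_\tau(x)&=\max P_{1/2}\big(\Phi_\tau(x,p(x)),\ p(x)-\tfrac12\big)-\bar x .
\end{aligned}$$
Each is an admissible scalar function minus $\bar x$. So each is convex, and its subgradients are probability vectors minus $\mathbf 1/N$. Such vectors have Euclidean norm at most 1 and $\ell_1$ norm at most 2.

Let $\xi$ be uniform on the cube $B=[-\mu/2,\mu/2]^N$, and set
$$f(x)=\frac{\mu}{2N}\,\mathbb E_\xi F(x+\xi),\qquad f_\tau(x)=\frac{\mu}{2N}\,\mathbb E_\xi F_\tau(x+\xi).$$
The laws of $x+\xi$ and $y+\xi$ have total variation distance at most $\sqrt N\|x-y\|/\mu$. Hence these functions are convex and 1-Lipschitz, with 1-Lipschitz gradients.

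First let the adversary answer query $\tau$ according to $f_\tau$, ignoring its budget. Given the algorithm's coins, query $\tau$ depends only on the secrets with labels below $\tau$. The whole transcript is independent of $j$.

*Lies are rare.* For a point $x$ queried at time $\tau$, apply (T2) to $X=\{(y,p(y)):y\in x+B\}$. This set has diameter $\mu$, and its excess is $1-\Delta(y)\le1$. Except with probability $\eta+\chi_r\le\eta+2/K$, property (a) holds and $\Phi\sim_\mu\Phi_\tau$ on $X$.

If the excess is below $\eta$ throughout $X$, neither pull changes the maximum, so $F=F_\tau$ on $x+B$. Otherwise $|\operatorname{Top}_\mu(\Phi_\tau)|\le K^r$. Then $F=F_\tau$ on $x+B$ unless $j$ lies in this set, which has probability at most $1/K$.

Equality on $x+B$ implies that $f$ and $f_\tau$ have the same value and gradient at $x$. Since $\eta\le1/K$, each query point causes a lie with probability at most $4/K$. The expected number of lies in $T$ two-point queries is at most $8T/K\le k/4$. So the budget is exceeded with probability at most $1/4$.

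*The minimizer stays hidden.* Suppose that $x$ has a largest coordinate other than $j$. By (T1),
$$F(x)\ge\tfrac12\big(\max x+\bar x+\tfrac12\big)-\bar x\ge\tfrac14 .$$
By Jensen's inequality, $\mathbb E_\xi F(x+\xi)\ge1/4$.

At $x=e_j/4$, property (T1) gives $\Phi(x,p(x))\le x+2\eta$. Replacing $\Phi(x,p(x))$ by $x$ in the formula for $F$ gives the value $1/4-1/(8N)$. Therefore
$$\mathbb E_\xi F(e_j/4+\xi)\le\frac14-\frac1{8N}+2\eta+\mu<\frac14-\frac1{16N}.$$
If $\varepsilon\le\mu/(32N^2)$, a successful output must have $j$ as its unique largest coordinate. This has probability at most $1/N\le1/4$.

The condition on $\varepsilon$ holds for a large enough $c_1$, because
$$\log(32N^2/\mu)=O\big((2N)^rR\,r\log(NR)\big)=O\big(K^{4r^2}R\log(2R)\big).$$

Finally, let the adversary stop lying when its budget runs out. The success probability, averaged over $f$, is at most $1/4+1/4$. So it is at most $1/2$ for some fixed $f$. ∎

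## C Proof of Corollary 1

Let $K^-$ be the largest integer $K$ with $2c_0K\log K\le1/\alpha$. For small $\alpha_0$, we have $K^-\ge\alpha^{-1/2}\ge2$. Apply Theorem 1 with
$$K=\min\{K^-,n+1\},\qquad T=2\big\lceil(c_0n^2\ell K\log K)^{J+1}\big\rceil,\qquad k=\lfloor\alpha T\rfloor.$$
The algorithm makes at most $T$ queries, and $J=\lfloor\log_{K^-}n\rfloor+1\le2\kappa+1$. This proves both upper bounds.

For the lower bounds, use Theorem 2 with $K=K^+$ and $k=\alpha T$, so that $T\le Kk/32$. It gives $Q>R^r$ whenever its two conditions hold. For small $\alpha_0$, we have $K\le\alpha^{-2}$.

In Part 1, the case $r=0$ says only that a query is needed, as the functions $\pm x_1$ show. For $r\ge1$, take $R=\lceil\sqrt\ell\rceil$. If $c_2$ is small enough, then
$$K^{r+1}\le\alpha^{-4r}\le n\qquad\text{and}\qquad K^{4r^2}\le\alpha^{-8r^2}\le\ell^{1/4}.$$
Also $\ell\ge2^{1/c_2^2}$ is large enough that $c_1\ell^{1/4}R\log(2R)\le\ell$. So $Q\ge\ell^{r/2}$. If $\ell\ge n^\kappa$, the minimum in the definition of $r$ equals $\kappa$. For $\kappa\ge1/c_2$ we also have $\ell\ge n$, which gives $Q=\ell^{\Theta(\kappa)}$.

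In Part 2, take $r=\lfloor\log_Kn\rfloor-1$. The lower bound is trivial if $r\le0$. Otherwise $K$ and $r$ are fixed, so Theorem 2 allows $R=\Theta(\ell/\log\ell)$.

In Part 3, the condition $\alpha(n)\le n^{-\Omega(1)}$ says that $\kappa$ is bounded. In that case the upper bound in Part 1 is polynomial. If $\kappa$ is unbounded, the lower bound with $\ell=n$ is $n^{\frac12\lfloor c_2\min\{\kappa,\sqrt\kappa\}\rfloor}$, which no polynomial bounds. ∎
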